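\documentclass{article}
\usepackage{amsmath,amssymb,theorem}

\newcommand{\DD}{\mathbb{D}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\vare}{\varepsilon}
\newcommand{\nt}{\lfloor nt\rfloor}
\newcommand{\nT}{\lfloor nT\rfloor}
\newcommand{\distr}{\stackrel{\mathcal{L}}{\longrightarrow}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\numberwithin{equation}{section}

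\theoremstyle{plain}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Thm}[Lem]{Theorem}
\newtheorem{Cor}[Lem]{Corollary}
\theorembodyfont{\rm}
\newtheorem{Ex}[Lem]{Example}
\newcommand{\proofbegin}{\noindent\textbf{Proof.} }
\newcommand{\proofend}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\bfseries\Large A note on the necessity of goodness for\\[1mm]
equations driven by random step processes}\\[5mm]
{\sl Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
First, it is shown that for an arbitrary sequence of random vectors, every
integrand predictable in its natural filtration can be changed by a uniformly
small amount so that, at each step, the current values of the integrator and of
the scalar stochastic integral almost surely determine the whole past.
The proof uses sets of Nikodym type.

Next, this is applied to the scalar equation
$\dd\cY^n_t=f(t,\cU^n_{t-},\cY^n_{t-})^\top\dd\cU^n_t$, where $(\cU^n)$ is a
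sequence of random step processes converging in law to a continuous
semimartingale. If the sequence is not good in its natural filtrations, then for
a Baire generic bounded, uniformly continuous $f$ the limit equation is well
posed, but the solutions $\cY^n$ are not even bounded in probability.
This gives a converse, for step processes, of the stability theorem of Kurtz and
Protter. It also gives a characterization of semimartingales by scalar Euler
schemes.
\end{abstract}

\section{Introduction}

This paper determines how far one can go beyond good sequences of integrators
when the integrand may depend on the current value of the integral.
Isp\'any and Pap \cite[Theorem 3.2]{IP} give conditions for the convergence of
stochastic integrals of random step processes $\cU^n$, the integrands being
functionals of the integrators. A feature of their result is that $(\cU^n)$ need
not be good in the sense of Jakubowski, M\'emin and Pag\`es \cite{JMP} and Kurtz
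and Protter \cite{KP1}; see \cite[Example 2.3]{IP}.
For good sequences, convergence of integrals extends to solutions of equations,
in particular to
\begin{equation}\label{Eqn}
 \cY^n_t=\int_0^t f(s,\cU^n_{s-},\cY^n_{s-})^\top\dd\cU^n_s,\qquad t\in\RR_+,
\end{equation}
for every bounded continuous $f$ for which the limit equation is well posed
(Kurtz and Protter \cite[Theorem 5.4]{KP1}; see also S{\l}omi\'nski \cite{S},
M\'emin and S{\l}omi\'nski \cite{MS}).
We show that for all other sequences this extension fails as badly as possible.
Whenever $(\cU^n)$ is tight, the solutions of \eqref{Eqn} with a generic bounded,
uniformly continuous $f$ escape to infinity with the same probability as the
integrals of the worst bounded integrands predictable in the natural filtrations
(Theorem \ref{Main}). If the limit is a continuous semimartingale, goodness in
these filtrations is therefore necessary and sufficient for the stability of all
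well posed equations of this class (Corollary \ref{Converse}).

The known necessity results let the integrand see the whole past.
Kurtz and Protter \cite{KP2} show that goodness is equivalent to condition (UT),
recalled in Section 3. Here the integrands may also depend on $n$. This freedom is
present in \cite[Theorem 3.2]{IP} too: if (UT) fails, then offending integrands,
multiplied by constants tending slowly to $0$, are functionals tending to $0$
whose integrals do not tend to $0$.
Beiglb\"ock and Siorpaes \cite[Corollary 6.2]{BS} prove that a c\`adl\`ag process
is a semimartingale if the Riemann sums of all bounded continuous adapted
integrands converge in probability. They contrast this with an example of Jeulin,
reported by Meyer \cite{M}, which shows that integrands depending only on time
and on the current value of the integrator do not suffice.
For smooth coefficients, rough path methods give limit theorems without goodness
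(see, e.g., Chevyrev et al.\ \cite{CFKMZ}), and S{\o}jmark and Wunderlich
\cite{SW} treat further integrators without good decompositions.
We know of no earlier converse for a single scalar equation whose coefficient is
independent of $n$ and has no memory.

Two features of our result cannot be removed. For every modulus of continuity
there is a sequence which satisfies the conditions of \cite[Corollary 2.2]{IP}
and is not good, although \eqref{Eqn} is stable for all well posed $f$ of our
class having this modulus in the last variable (Example \ref{Sharp}).
So the dependence on $\cY^n$ is needed, and no regularity of $f$ in this variable
can be prescribed in advance.

The main point of the proof is that the integral itself can serve as a memory
(Theorem \ref{Memory}). Storing information in small changes of a control is an
old idea; see Bismut \cite{B}. The difficulty here is that there is no drift term
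and no auxiliary variable. Each change of the integrand is multiplied by the next
increment, which is unknown, is not remembered afterwards, and may have any
distribution. For a scalar integrator, the pair formed by the integrator and the
integral moves in the plane along a line whose slope we may choose.
We need lines through all possible starting points which, away from these points,
stay in a very small set. This is the phenomenon discovered by Nikodym \cite{N};
versions for hyperplanes and for general measures are due to Falconer \cite{F}
and Cs\"ornyei \cite{C}.

As an application, a c\`adl\`ag process is a semimartingale in its own filtration
if and only if the Euler schemes of all the scalar equations above are bounded in
probability (Corollary \ref{BD}). Thus adding the running sum as an argument of
the integrand rules out examples like that of Jeulin.

\section{Integrals of step processes which record the past}

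We write $\|x\|$ for the Euclidean norm and $x^\top$ for the transpose.
Relations between events and between $\sigma$-algebras are understood up to null
sets. A subset of a complete metric space is \emph{residual} if it contains a
countable intersection of dense open sets, and \emph{meagre} if its complement is
residual.

The first lemma is a form of Nikodym's construction. The method of splitting and
sliding triangles goes back to Perron \cite{P} and Davies \cite{D}.
We give a proof because we need small slopes and a bound on every vertical
section.

\begin{Lem}\label{Nikodym}
Let $R\geq1$ and $\rho,\delta,\vare\in(0,1)$. There exist a compact set
$Q\subset\RR^2$ and a Borel function $s:[-R,R]^2\to[-\delta,\delta]$ such that
\begin{enumerate}
\item[\textup{(i)}] for each $x\in\RR$, the section $\{z:(x,z)\in Q\}$ has
 Lebesgue measure at most $\vare$,
\item[\textup{(ii)}] $\big(x,\,y+s(u,y)(x-u)\big)\in Q$ whenever
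 $u,y,x\in[-R,R]$ and $|x-u|\geq2\rho$.
\end{enumerate}
\end{Lem}

\proofbegin
Cover $[-R,R]$ by finitely many closed subintervals of length at most $\rho$.
After dividing $\vare$ by their number, it suffices to consider $u$ in one of
them, say $I$. Put $L:=R+1$ and
$D:=\{x\in[-L,L]:\operatorname{dist}(x,I)\geq\rho\}$. This compact set contains
$\pm L$ and all the points $x$ occurring in (ii).

By a wedge with vertex $(x_*,z)$, slopes $[m-w,m+w]$ and width $w$ we mean the set
\[
 W(x_*,z,m,w):=\big\{(x,\,z+a(x-x_*)):|x|\leq L,\ |a-m|\leq w\big\}.
\]
Its section at $x$ is an interval of length $2w|x-x_*|$. The midpoints of the
sections form the axis of the wedge. Let $\cW_0$ consist of the wedges
$W(-L,z,0,\delta/2)$ with $z\in\delta\ZZ\cap[-L,L]$. They cover $I\times[-R,R]$,
because $u+L\geq1$ for $u\in I$. Let $A_0$ be the sum of their widths, and put
$A:=A_0e^{2L/\rho}$. Choose points $-L=x_0<\dots<x_N=L$ in $D$ such that every
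point of $D$ is within distance $\vare/(4A)$ of one of them.

We construct finite families $\cW_j$, $j\leq N$, of wedges with vertices above
$x_j$ and slopes in $(-\delta,\delta)$. Each family will cover $I\times[-R,R]$
and have total width at most $A_0e^{(x_j+L)/\rho}\leq A$. Let $Q_j$ denote the
union and $n_j$ the number of the wedges in $\cW_j$.

Given $\cW_j$, subdivide the slope intervals so that all widths become very small.
This changes neither the union nor the total width. Replace each resulting piece
$W(x_j,z,m,w)$ by the wedge with the same axis
\[
 W\big(x_{j+1},\,z+m(x_{j+1}-x_j),\,m,\,qw\big),\qquad
 q:=1+\frac{x_{j+1}-x_j}{\rho}.
\]
For $u\in I$ we have $|u-x_{j+1}|\geq\rho$, hence $|u-x_j|\leq q|u-x_{j+1}|$.
So above $I$ the new wedge contains the piece it replaces. The total width is
multiplied by $q\leq e^{(x_{j+1}-x_j)/\rho}$. The new wedge lies within vertical
distance $2Lqw$ of its axis, and the axis lies in $Q_j$. Consequently, for any
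prescribed $\kappa_j>0$, a sufficiently fine subdivision gives a family
$\cW_{j+1}$ with slopes in $(-\delta,\delta)$ and
\[
 Q_{j+1}\subset Q_j+\{0\}\times[-\kappa_j,\kappa_j].
\]
We choose $\kappa_j\leq\vare/(8n_j)$ and, for $j\geq1$, also
$\kappa_j\leq\kappa_{j-1}/2$.

Then $Q_N\subset Q_j+\{0\}\times[-2\kappa_j,2\kappa_j]$ for all $j\leq N$, where
$\kappa_N:=0$. If $x\in D$ and $|x-x_j|\leq\vare/(4A)$, the section of $Q_N$ at
$x$ therefore has measure at most $2A|x-x_j|+4\kappa_jn_j\leq\vare$.
Put $Q:=Q_N\cap(D\times\RR)$, and let $s(u,y)$ be the slope of the line joining
$(u,y)$ to the vertex of the first wedge of $\cW_N$ containing $(u,y)$.
Above $[-L,L]$ this line stays in the wedge, which gives (ii).
\proofend

\begin{Lem}\label{OneStep}
Let $\cF$ be a countably generated $\sigma$-algebra of events. Let $u,g\in\RR^d$
and $y\in\RR$ be $\cF$-measurable random variables, and let $X\in\RR^d$ be any
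random variable. Let $\delta>0$, and let $\lambda$ be a finite Borel measure on
$\RR^{d+1}$. Then there is an $\cF$-measurable $h$ with $\|h-g\|\leq\delta$ such
that
\[
 Z(h):=\big(X,\,y+h^\top(X-u)\big)
\]
has the following property: for every $A\in\cF$ there is a Borel set $B$ with
$\lambda(B)=0$ and $A\cap\{X\neq u\}=\{Z(h)\in B\}$.
\end{Lem}

\proofbegin
Let $\cH$ be the set of $\cF$-measurable $h$ with $\|h-g\|\leq\delta$ a.s.
It is complete in the metric $\EE\|h-h'\|$. For $A\in\cF$ put
$A':=A\cap\{X\neq u\}$ and
\[
 r_A(h):=\inf_\varphi\Big\{\EE\big|\bone_{A'}-\varphi(Z(h))\big|
          +\int\varphi\,\dd\lambda\Big\},
\]
where $\varphi:\RR^{d+1}\to[0,1]$ ranges over the continuous functions.
As an infimum of continuous functions, $r_A$ is upper semicontinuous on $\cH$.
Allowing all Borel $\varphi$ does not change the infimum, since bounded continuous
functions are dense in $L^1$ of every finite Borel measure.

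We show that the open set $\{r_A<3\vare\}$ is dense for each $\vare\in(0,1)$.
It suffices to take $h$ with $\|h-g\|\leq\delta-2\delta'$, where
$\delta'\in(0,1)$ is arbitrarily small, and to find $h'$ in this set with
$\|h'-h\|\leq2\delta'$.

By Fubini's theorem on the unit sphere, there is a unit vector $e$ such that
$e^\top(X-u)\neq0$ a.s.\ on $\{X\neq u\}$. Let $\hat h$ be $\cF$-measurable and
countably valued, with $\|\hat h-h\|\leq\delta'$. Choose a nonempty finite set
$C\subset\RR^d$, a large $R$ and a small $\rho$ such that the events
\begin{align*}
 E_0&:=\{\hat h\in C,\ |e^\top u|\leq R,\ |y-\hat h^\top u|\leq R-1\}\in\cF,\\
 E_1&:=\{|e^\top X|\leq R,\ |e^\top(X-u)|\geq2\rho\}
\end{align*}
satisfy $\PP\big(\{X\neq u\}\setminus(E_0\cap E_1)\big)\leq\vare$.
Let $\nu$ be the sum of $\lambda$ and the law of $Z(h)$. Take $Q$ and $s$ from
Lemma \ref{Nikodym} with the parameters $R$, $\rho$, $\delta'$ and
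$\vare':=\vare/(|C|\,\nu(\RR^{d+1}))$. For $\theta\in[0,1]$ put
\[
 B_\theta:=\bigcup_{c\in C}
 \big\{(x,z)\in\RR^d\times\RR:(e^\top x,\,z-c^\top x-\theta)\in Q\big\}.
\]
By (i) of that lemma, a given point belongs to $B_\theta$ only for a set of
$\theta$ of measure at most $|C|\vare'$. Hence
$\int_0^1\nu(B_\theta)\,\dd\theta\leq\vare$, and we can fix $\theta$ with
$\nu(B_\theta)\leq\vare$. Define
\[
 h':=\hat h+s\big(e^\top u,\,y-\hat h^\top u-\theta\big)\,e
 \quad\text{on }A\cap E_0,\qquad h':=h\quad\text{elsewhere}.
\]
Then $h'\in\cH$ and $\|h'-h\|\leq2\delta'$. On $A\cap E_0\cap E_1$, the last
coordinate $z$ of $Z(h')$ satisfies
\[
 z-\hat h^\top X-\theta=(y-\hat h^\top u-\theta)
 +s\big(e^\top u,\,y-\hat h^\top u-\theta\big)(e^\top X-e^\top u),
\]
so $Z(h')\in B_\theta$ by (ii) of Lemma \ref{Nikodym}. Outside $A'$ we have
$Z(h')=Z(h)$. Taking $\varphi=\bone_{B_\theta}$ we obtain
\[
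 r_A(h')\leq\PP\big(A'\setminus(E_0\cap E_1)\big)+\nu(B_\theta)\leq2\vare,
\]
which proves the density.

By Baire's theorem there is $h\in\cH$ with $r_A(h)=0$ for all $A$ in a countable
algebra generating $\cF$. Since
$|r_A(h)-r_{\tilde A}(h)|\leq\PP(A\triangle\tilde A)$, the same holds for all
$A\in\cF$. Given $A$, choose $\varphi_m$ for which the expression in the infimum
is at most $2^{-m}$. Then $\varphi_m(Z(h))\to\bone_{A'}$ a.s.\ and
$\varphi_m\to0$ $\lambda$-a.e., so $B:=\{\varphi_m\to1\}$ is as required.
\proofend

\begin{Thm}\label{Memory}
Let $(X_k)_{k\in\ZZ_+}$ be any sequence of random variables in $\RR^d$, and put
$\cF_k:=\sigma(X_0,\dots,X_k)$. Let $g_k:(\RR^d)^k\times\RR\to\RR^d$, $k\in\NN$,
be Borel functions, and let $\delta>0$. Then there are $\cF_{k-1}$-measurable
$H_k\in\RR^d$, $k\in\NN$, such that
\[
 Y_k:=\sum_{j=1}^kH_j^\top(X_j-X_{j-1}),\qquad Z_k:=(X_k,Y_k),\qquad k\in\ZZ_+,
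\]
satisfy
\begin{enumerate}
\item[\textup{(i)}] $\|H_k-g_k(X_0,\dots,X_{k-1},Y_{k-1})\|\leq\delta$ a.s.\ for
 all $k\in\NN$,
\item[\textup{(ii)}] $\sigma(Z_k)=\cF_k$ for all $k\in\ZZ_+$,
\item[\textup{(iii)}] if $\PP(X_k=X_{k-1})=0$ for all $k\in\NN$, then the laws of
 $Z_0,Z_1,\dots$ are mutually singular.
\end{enumerate}
\end{Thm}

\proofbegin
We use induction, starting from $Z_0=(X_0,0)$. Let $H_k$ be given by Lemma
\ref{OneStep} with $\cF=\cF_{k-1}$, $(u,y)=Z_{k-1}$, $X=X_k$ and
$g=g_k(X_0,\dots,X_{k-1},Y_{k-1})$, where $\lambda$ is the sum of the laws of
$Z_0,\dots,Z_{k-1}$. Then (i) holds, and the choice $A=\Omega$ in the lemma gives
(iii).

Put $E:=\{X_k\neq X_{k-1}\}$ and let $A\in\cF_{k-1}$. By the lemma, $E$ and
$A\cap E$ belong to $\sigma(Z_k)$. By the induction hypothesis,
$A=\{Z_{k-1}\in B\}$ for a Borel set $B$. Since $Z_k=Z_{k-1}$ outside $E$, also
$A\setminus E=\{Z_k\in B\}\setminus E$ belongs to $\sigma(Z_k)$.
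Thus $\cF_{k-1}\subset\sigma(Z_k)$. As $X_k$ is a component of $Z_k$, and $Z_k$ is
$\cF_k$-measurable, (ii) follows.
\proofend

In particular, $(Z_k)$ is a Markov chain, and $H_k$ is a Borel function of
$Z_{k-1}$. In financial terms: for any price process in discrete time, every
strategy based on the price history is uniformly close to a strategy which uses
only the date, the current price and the current wealth. We shall need continuous
functions instead of Borel ones.

\begin{Cor}\label{Lusin}
Let $(Z_k)$ be as in Theorem \ref{Memory}, let $r,\vare>0$, and let
$D_k\in\RR^d$ be $\cF_{k-1}$-measurable with $\|D_k\|\leq r$ a.s.,
$k=1,\dots,N$. Then there are continuous functions $p_k:\RR^{d+1}\to\RR^d$ with
compact support such that $\|p_k\|\leq r$ and
\[
 \PP\big(D_k=p_k(Z_{k-1})\text{ for all }k\leq N\big)\geq1-\vare.
\]
If $\PP(X_k=X_{k-1})=0$ for all $k\in\NN$, one can take $p_1=\dots=p_N$.
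\end{Cor}

\proofbegin
By (ii), $D_k=q_k(Z_{k-1})$ a.s.\ for Borel functions $q_k$ bounded by $r$.
Apply Lusin's theorem to $q_k$ and the law of $Z_{k-1}$, with error $\vare/N$.
In case (iii), the laws of $Z_0,\dots,Z_{N-1}$ are carried by disjoint Borel sets,
so a single function $q$ serves for all $k$. Then apply Lusin's theorem to $q$ and
the sum of these laws.
\proofend

\begin{Ex}
The integral alone cannot always record the past. Let $(X_k)$ be a standard
Gaussian random walk on $\RR$, and suppose that $\sigma(Y_2)=\cF_2$ for some
predictable $(H_k)$. Then $H_2\neq0$ a.s., since on $\{H_2=0\}$ the variable $X_2$
would be a function of $Y_1$. So the conditional laws of $Y_2$ given $\cF_1$ are
all equivalent to Lebesgue measure. Therefore every event of $\cF_1$ of the form
$\{Y_2\in B\}$ has probability $0$ or $1$, a contradiction.
\end{Ex}

\section{Divergence of equations driven by step processes}

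For each $n\in\NN$, let $(U^n_k)_{k\in\ZZ_+}$ be random variables in $\RR^d$, and
put
\[
 \cU^n_t:=\sum_{k=0}^{\nt}U^n_k,\qquad \cF^n_k:=\sigma(U^n_0,\dots,U^n_k).
\]
For a sequence $G=(G_k)_{k\in\NN}$ in $\RR^d$ write
$(G\cdot\cU^n)_t:=\sum_{k=1}^{\nt}G_k^\top U^n_k$. Define
\[
 \vartheta(T):=\lim_{K\to\infty}\limsup_{n\to\infty}\,\sup_G
 \PP\big((G\cdot\cU^n)_T>K\big),\qquad T>0,
\]
the supremum being over all $G$ such that $G_k$ is $\cF^n_{k-1}$-measurable and
$\|G_k\|\leq1$. Condition (UT) requires these integrals to be bounded in
probability, uniformly in $n$ and $G$, for each $T$. They are so for each fixed
$n$, and $G$ may be replaced by $-G$. Hence (UT) means that $\vartheta(T)=0$ for
all $T>0$, and in this case we call $(\cU^n)$ \emph{good}.
We use the natural filtrations because the solutions of \eqref{Eqn} do not depend
on any larger ones.

Let $\fF$ be the Banach space of bounded, uniformly continuous functions
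$f:\RR_+\times\RR^d\times\RR\to\RR^d$ with the supremum norm $\|f\|_\infty$.
Let $\fF_0$ be the closed subspace of functions $f(t,u,y)$ not depending on $t$.
By mollification, the functions with bounded continuous derivatives of first and
second order are dense in both spaces. The solution of \eqref{Eqn} is
$\cY^{n,f}_t:=Y^{n,f}_{\nt}$, where $Y^{n,f}_0:=0$ and
\[
 Y^{n,f}_k:=Y^{n,f}_{k-1}
 +f\big(\tfrac kn,\,\cU^n_{(k-1)/n},\,Y^{n,f}_{k-1}\big)^\top U^n_k,
 \qquad k\in\NN.
\]

The map $f\mapsto\cY^{n,f}$ is not linear, so the Banach--Steinhaus argument of
\cite{BS} is not available. The next lemma, which is deterministic, replaces it.
It shows that a smooth coefficient cannot neutralize a suitable small
perturbation.

Let $f_0\in\fF$ be twice continuously differentiable, and let $L\geq1$ bound $f_0$
and the operator norms of its first and second derivatives. Let $r\in(0,1]$, and
put $c:=8L^3$ and $\rho:=r/(24c)$. Given $x_0,\dots,x_N\in\RR^d$, put
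$\Delta_k:=x_k-x_{k-1}$, $v_0:=0$ and
\[
 v_k:=\begin{cases}
  v_{k-1}+\Delta_k&\text{if }\|v_{k-1}+\Delta_k\|\leq\rho,\\
  0&\text{otherwise.}\end{cases}
\]
In the second case we call $k$ a \emph{restart}. Let $J$ be the number of
restarts, and let $S:=\max_{k\leq N}\|\Delta_k\|$.
Given also $n\in\NN$ and $H_1,\dots,H_N\in\RR^d$, put
$y_k:=\sum_{j=1}^kH_j^\top\Delta_j$. Denote by $F_k\in\RR^d$,
$A_k\in\RR^{d\times d}$ and $B_k\in\RR^d$ the values of $f_0$, $\partial_uf_0$ and
$\partial_yf_0$ at $(k/n,x_{k-1},y_{k-1})$. Finally, for $G_k\in\RR^d$ with
$\|G_k\|\leq1$, put
\begin{equation}\label{Rule}
 \begin{gathered}
 a_k:=v_{k-1}^\top B_k,\qquad
 b_k:=A_k^\top v_{k-1}+a_kF_k-2cv_{k-1},\\
 g_k:=F_k+\frac{b_k+\frac r8G_k}{1-a_k}.
 \end{gathered}
\end{equation}

\begin{Lem}\label{Steer}
If $\|H_k-g_k\|\leq\delta\leq r/2$ for all $k\leq N$, then $\|H_k-F_k\|\leq r$
for all $k\leq N$, and
\[
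 y_N\geq\frac r8\sum_{k=1}^NG_k^\top\Delta_k-2\delta\sum_{k=1}^N\|\Delta_k\|
 -\frac{LN}n-2c(J+1)(S+1).
\]
\end{Lem}

\proofbegin
Since $\|v_k\|\leq\rho$, we have $|a_k|\leq L\rho\leq1/2$ and
$\|b_k\|\leq3c\rho=r/8$. So $\|g_k-F_k\|\leq r/2$, and $D_k:=H_k-F_k$ satisfies
$\|D_k\|\leq r$. In particular, $\|H_k\|\leq L+1$. Consider
\[
 \varphi_k:=y_k-F_{k+1}^\top v_k+c\|v_k\|^2,\qquad k=0,\dots,N.
\]
If $k$ is not a restart, then
\[
 \varphi_k-\varphi_{k-1}=D_k^\top\Delta_k-(F_{k+1}-F_k)^\top v_k
 +2cv_{k-1}^\top\Delta_k+c\|\Delta_k\|^2.
\]
Put $F_k':=f_0(k/n,x_k,y_k)$. The distance between $(x_k,y_k)$ and
$(x_{k-1},y_{k-1})$ is at most $3L\|\Delta_k\|$. Hence, by Taylor's formula,
\begin{align*}
 (F_{k+1}-F_k)^\top v_k
 &=(F_{k+1}-F_k')^\top v_k+(F_k'-F_k)^\top\Delta_k+(F_k'-F_k)^\top v_{k-1}\\
 &\leq\frac Ln+\Big(3L^2+\frac92L^3\Big)\|\Delta_k\|^2
   +\big(A_k^\top v_{k-1}+a_kH_k\big)^\top\Delta_k.
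\end{align*}
The coefficient of $\|\Delta_k\|^2$ is at most $c$, so
\[
 \varphi_k-\varphi_{k-1}\geq\big((1-a_k)D_k-b_k\big)^\top\Delta_k-\frac Ln
 \geq\frac r8G_k^\top\Delta_k-2\delta\|\Delta_k\|-\frac Ln.
\]
The last step uses $(1-a_k)D_k-b_k=\frac r8G_k+(1-a_k)(H_k-g_k)$.
If $k$ is a restart, then $v_k=0$ and
\[
 \Big|\varphi_k-\varphi_{k-1}-\frac r8G_k^\top\Delta_k\Big|
 \leq(L+2)S+L+c\leq2c(S+1).
\]
Now sum over $k$, and use $\varphi_0=0$ and $y_N\geq\varphi_N-2c$.
\proofend

\begin{Thm}\label{Main}
Suppose that $(\cU^n)_{n\in\NN}$ is tight in the Skorokhod space $\DD(\RR^d)$, and
let $T>0$. Then the set of all $f\in\fF$ for which
\begin{equation}\label{Escape}
 \lim_{K\to\infty}\limsup_{n\to\infty}\PP\big(\cY^{n,f}_T>K\big)=\vartheta(T)
\end{equation}
is residual in $\fF$. If $\PP(U^n_k=0)=0$ for all $n,k\in\NN$, the same holds with
$\fF_0$ in place of $\fF$.
\end{Thm}

\proofbegin
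The inequality $\leq$ in \eqref{Escape} holds for every $f$, since the integrand
is predictable and bounded by $\|f\|_\infty$. The opposite inequality holds on the
intersection of the sets
\[
 O_m:=\Big\{f\in\fF:\PP\big(\cY^{n,f}_T>m\big)>\vartheta(T)-\frac1m
 \text{ for some }n\geq m\Big\},\qquad m\in\NN.
\]
For fixed $n$ and $\omega$, the finite recursion defining $\cY^{n,f}_T$ depends
continuously on $f$. By Fatou's lemma, $O_m$ is open. To show that it is dense, we
fix $f_0$, $L$, $r$, $c$ and $\rho$ as above and find $f\in O_m$ with
$\|f-f_0\|_\infty\leq r$. Put $\vare:=1/(4m)$.

Let $J_n$ and $S_n$ be the quantities $J$ and $S$ for the points
$x_k=\cU^n_{k/n}$, $k\leq\nT$. We first check that they are bounded in
probability. The functions in a compact subset of $\DD(\RR^d)$ are uniformly
bounded on $[0,T]$. Each of them admits a partition of $[0,T+1)$ into a uniformly
bounded number of intervals on which its oscillation is at most $\rho$
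(Jacod and Shiryaev \cite[VI.1.14]{JSH}). If $k'<k$ are consecutive restarts, then
$\|x_k-x_{k'}\|>\rho$, so $k'/n$ and $k/n$ lie in different intervals.
By tightness there is thus $K_1$ such that
\begin{equation}\label{E1}
 \PP\big(LT+2c(J_n+1)(S_n+1)>K_1\big)\leq\vare\qquad\text{for all }n.
\end{equation}
By the definition of $\vartheta(T)$, we can fix $n\geq\max(m,1/T)$ and a
predictable $G$ with $\|G_k\|\leq1$ such that
\begin{equation}\label{E2}
 \PP\Big(\frac r8\,(G\cdot\cU^n)_T>m+K_1+1\Big)>\vartheta(T)-\vare.
\end{equation}
Put $N:=\nT$, and choose $\delta\in(0,r/2]$ so small that
\begin{equation}\label{E3}
 \PP\Big(2\delta\sum_{k=1}^N\|U^n_k\|>1\Big)\leq\vare.
\end{equation}

Let $X_k:=\cU^n_{k/n}$. Since $G_k$ is a Borel function of $X_0,\dots,X_{k-1}$,
formula \eqref{Rule} defines $g_k$ as a Borel function of
$x_0,\dots,x_{k-1},y_{k-1}$. Apply Theorem \ref{Memory} with these functions and
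this $\delta$, and let $H_k$, $Y_k$, $Z_k$ be the resulting variables.
Lemma \ref{Steer} and \eqref{E1}--\eqref{E3} give
\[
 \PP(Y_N>m)>\vartheta(T)-3\vare.
\]
By the same lemma, $D_k:=H_k-f_0(k/n,Z_{k-1})$ satisfies $\|D_k\|\leq r$ a.s.
Take $p_1,\dots,p_N$ from Corollary \ref{Lusin}, and put
\[
 f(t,u,y):=f_0(t,u,y)+\sum_{k=1}^N\big(1-|nt-k|\big)_+\,p_k(u,y).
\]
Then $f\in\fF$ and $\|f-f_0\|_\infty\leq r$. With probability at least $1-\vare$
we have $H_k=f(k/n,Z_{k-1})$ for all $k\leq N$. On this event, induction on $k$
shows that $Y^{n,f}_k=Y_k$ for all $k\leq N$. Hence
$\PP(\cY^{n,f}_T>m)>\vartheta(T)-4\vare$, that is, $f\in O_m$.

If the increments are a.s.\ nonzero and $f_0\in\fF_0$, we can take
$p_1=\dots=p_N$ and $f:=f_0+p_1\in\fF_0$. So in this case $O_m\cap\fF_0$ is open
and dense in $\fF_0$.
\proofend

The divergence in Theorem \ref{Main} is not caused by a defect of the limit
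equation. Let $\cU$ be a continuous semimartingale. We call $f\in\fF$
\emph{well posed} for $\cU$ if
\begin{equation}\label{Limit}
 \cY_t=\int_0^tf(s,\cU_s,\cY_s)^\top\dd\cU_s,\qquad t\in\RR_+,
\end{equation}
has a solution $\cY^f$, and every solution pair, on any filtered probability
space, whose first component is a semimartingale with the law of $\cU$ has the law
of $(\cU,\cY^f)$. That uniqueness is generic is an idea of Orlicz \cite{O},
carried over to It\^o equations by Heunis \cite{H} and by Bahlali, Mezerdi and
Ouknine \cite{BMO}. We adapt their argument.

\begin{Lem}\label{Generic}
The functions which are well posed for every continuous semimartingale form a
residual subset of $\fF$. Those which lie in $\fF_0$ form a residual subset of
$\fF_0$.
\end{Lem}

\proofbegin
For Lipschitz $g\in\fF$, equation \eqref{Limit} has a unique solution $\cY^g$.
It is the limit in probability of the Euler scheme, so the law of $(\cU,\cY^g)$
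depends only on the law of $\cU$. Let $\Lambda_t$ be the sum of $t$, the total
variation on $[0,t]$ of the finite variation part of $\cU$, and the trace of the
quadratic variation of $\cU$ at $t$. Let $\tau$ be the inverse function of
$\Lambda$.

Suppose that $\cY$ solves \eqref{Limit} with some $f\in\fF$, and put
$\psi(s):=\EE\sup_{t\leq\tau_s}|\cY_t-\cY^g_t|^2$. This is finite, since $f$ and
$g$ are bounded. The inequalities of Doob and Cauchy--Schwarz and a change of time
give
\[
 \psi(s)\leq(16+4m)\int_0^s
 \big(\|f-g\|_\infty^2+\operatorname{Lip}(g)^2\psi(s')\big)\,\dd s',
 \qquad s\leq m.
\]
By Gronwall's lemma there is $r(g,m)\in(0,1/m]$, not depending on $\cU$, such that
$\|f-g\|_\infty<r(g,m)$ implies $\psi(m)\leq1/m$. Let $V_m$ be the union, over all
Lipschitz $g\in\fF$, of the open balls with centre $g$ and radius $r(g,m)$.
Then $V_m$ is open and dense in $\fF$, and $V_m\cap\fF_0$ is open and dense in
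$\fF_0$.

Let $f\in\bigcap_mV_m$, and choose Lipschitz $g_m$ with
$\|f-g_m\|_\infty<r(g_m,m)$. Since $g_l\to f$, for each $m$ we also have
$\|g_l-g_m\|_\infty<r(g_m,m)$ for all large $l$. As $\tau_m\uparrow\infty$, the
sequence $(\cY^{g_m})$ is Cauchy for uniform convergence on compacts in
probability. Its limit solves \eqref{Limit}, by continuity of the stochastic
integral. Conversely, the bound $\psi(m)\leq1/m$ shows that every solution is the
limit of this sequence. Thus $f$ is well posed.
\proofend

We shall use the following case of the theorem of Kurtz and Protter
\cite[Theorem 5.4]{KP1}; see \cite{MS} for the passage between their condition
and (UT).

\begin{quote}
(KP) Let $(\cX^n)$ be semimartingales satisfying (UT), and let $\cE^n$ be adapted
c\`adl\`ag processes with $(\cE^n,\cX^n)\distr(\cE,\cX)$. Let $F$ be bounded,
continuous and matrix valued, and let
$\cZ^n_t=\cE^n_t+\int_0^tF(s,\cZ^n_{s-})\,\dd\cX^n_s$.
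Then $(\cE^n,\cX^n,\cZ^n)$ is tight. For each limit point $(\cE,\cX,\cZ)$, the
process $\cX$ is a semimartingale in the filtration generated by the triple, and
$\cZ_t=\cE_t+\int_0^tF(s,\cZ_{s-})\,\dd\cX_s$.
\end{quote}

\begin{Cor}\label{Converse}
Suppose that $\cU^n\distr\cU$, where $\cU$ is a continuous semimartingale, for
instance a diffusion process. Then the following are equivalent:
\begin{enumerate}
\item[\textup{(i)}] $(\cU^n)$ is good,
\item[\textup{(ii)}] $(\cU^n,\cY^{n,f})\distr(\cU,\cY^f)$ for every $f\in\fF$
 which is well posed for $\cU$,
\item[\textup{(iii)}] the set of $f\in\fF$ for which $(\cY^{n,f}_T)_{n\in\NN}$ is
 bounded in probability for all $T>0$ is not meagre.
\end{enumerate}
If $\PP(U^n_k=0)=0$ for all $n,k\in\NN$, one may replace $\fF$ by $\fF_0$.
\end{Cor}

\proofbegin
To deduce (ii) from (i), apply (KP) with $\cX^n=\cU^n$, $\cE^n=(U^n_0,0)$ and
$\cZ^n=(\cU^n,\cY^{n,f})$, the matrix $F$ consisting of the identity matrix and
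the row $f^\top$. Well posedness identifies the limit.
Lemma \ref{Generic} shows that (ii) implies (iii).
If (iii) holds, then for each $T$ the set in (iii) meets the residual set of
Theorem \ref{Main}, whence $\vartheta(T)=0$.
\proofend

\begin{Cor}\label{BD}
Let $\cX$ be a c\`adl\`ag process in $\RR^d$, and let $\cU^n_t:=\cX_{\nt/n}$, so
that $\cY^{n,f}$ is the Euler scheme of
$\dd\cY_t=f(t,\cX_{t-},\cY_{t-})^\top\dd\cX_t$. Then $\cX$ is a semimartingale in
the usual augmentation of its natural filtration if and only if
$(\cY^{n,f}_T)_{n\in\NN}$ is bounded in probability for all $f\in\fF$ and $T>0$.
\end{Cor}

\proofbegin
The condition is necessary, since $\cY^{n,f}_T$ is the integral with respect to
$\cX$ of an elementary integrand bounded by $\|f\|_\infty$.
Conversely, assume the condition. We have $\cU^n\to\cX$ pathwise in $\DD(\RR^d)$,
so Theorem \ref{Main} gives $\vartheta(T)=0$ for all $T$.

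Consider a sum $\sum_i\Gamma_i^\top(\cX_{t_{i+1}}-\cX_{t_i})$ with deterministic
times $t_i\in[0,T]$, where $\|\Gamma_i\|\leq1$ and $\Gamma_i$ is measurable at
time $t_i$ in the augmented filtration. It is a limit in probability of variables
of the form $(G\cdot\cU^n)_{T+1}$. Indeed, by right continuity we may move each
$t_i$ slightly to the right, to a rational point $t_i'$. Then $\Gamma_i$ is a.s.\ a
function of the values $\cX_s$ with rational $s\leq t_i'$. By martingale
convergence we may replace it by its conditional expectation given finitely many
of these values, and take for $n$ a common denominator.
Hence all such sums form a set bounded in probability.
By the Bichteler--Dellacherie theorem, for which deterministic times suffice
\cite[Theorem BD and Lemma 6.1]{BS}, each coordinate of $\cX$ is a semimartingale.
\proofend

\begin{Ex}
In \cite[Example 2.3]{IP} one has
$U^n_{3j-2}=U^n_{3j-1}=-U^n_{3j}=\eta_j/\sqrt n$ with independent standard normal
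$\eta_j$, and $\cU^n$ converges to a multiple of a Wiener process.
Taking $G_{3j-1}=\operatorname{sign}\eta_j$ and $G_k=0$ otherwise shows that
$\vartheta(T)=1$. So for a generic $f\in\fF_0$ the limit equation is well posed,
while
\begin{equation}\label{One}
 \limsup_{n\to\infty}\PP\big(\cY^{n,f}_1>K\big)=1\qquad\text{for every }K.
\end{equation}

Next, let $U^n_0=0$ and $U^n_k=\xi_k/\sqrt n$, where $(\xi_k)_{k\in\NN}$ is
stationary, ergodic and integrable, and assume that $(\cU^n)$ is tight.
If $(\xi_k)$ is not a martingale difference sequence, then for some $m$ the vector
$\mu(\xi_1,\dots,\xi_m):=\EE(\xi_{m+1}\mid\xi_1,\dots,\xi_m)$ is not a.s.\ zero.
For $k>m$ let $G_k$ be the unit vector in the direction of
$\mu(\xi_{k-m},\dots,\xi_{k-1})$, and let $G_k=0$ where this is undefined.
By the ergodic theorem, $n^{-1/2}(G\cdot\cU^n)_T\to T\,\EE\|\mu\|>0$.
Hence $\vartheta(T)=1$, and \eqref{One} holds for a generic $f\in\fF$.
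\end{Ex}

\begin{Ex}\label{Sharp}
Let $w:\RR_+\to\RR_+$ be continuous, concave and nondecreasing, with $w(0)=0$ and
$w(1)>0$. We construct a sequence with $d=1$ which is not good, although the
convergence in (ii) of Corollary \ref{Converse} holds for every well posed
$f\in\fF$ satisfying, with some constant $C$,
\begin{equation}\label{Modulus}
 |f(t,u,y)-f(t,u,y')|\leq Cw(|y-y'|).
\end{equation}
This includes all $f\in\fF$ not depending on $y$. For suitable $w$ it includes all
well posed $f\in\fF$ which are uniformly H\"older continuous in $y$, of any order.

Let $\xi_j,\eta_j$, $j\in\NN$, be independent standard normal variables. Put
$\beta_n:=w(n^{-1/2})^{-1/2}$, $U^n_0:=0$ and
\[
 U^n_{3j-2}:=\frac{\xi_j}{\sqrt n},\qquad U^n_{3j-1}:=\frac{\eta_j}{\sqrt n},
 \qquad U^n_{3j}:=\frac{\beta_n}n(\xi_j-\eta_j).
\]
We have $\beta_n\to\infty$ and $\beta_nw(n^{-1/2})\to0$. By concavity, also
$\beta_n^2/n\to0$. Write $\cU^n=\cM^n+\cB^n$, where $\cB^n$ collects the steps with
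index divisible by $3$, which are predictable. By Doob's inequality, $\cB^n\to0$
uniformly on compacts in probability. The $\cM^n$ are martingales with bounded
variances on compacts, so they satisfy (UT), and they converge in law to
$\sqrt{2/3}$ times a Wiener process. The conditional variances of the steps are
$1/n$, $1/n$ and $0$, and the Lindeberg condition is clear. So the conditions of
\cite[Corollary 2.2]{IP} hold, with drift $0$ and diffusion coefficient
$\sqrt{2/3}$. On the other hand, $G_{3j}=\operatorname{sign}(\xi_j-\eta_j)$ shows
that $\vartheta(T)=1$.

Let $f$ satisfy \eqref{Modulus}, and consider
\[
 \cR^n_t:=\sum_{3j\leq nt}
 f\big(\tfrac{3j}n,\,\cU^n_{(3j-1)/n},\,Y^{n,f}_{3j-1}\big)\,U^n_{3j}.
\]
We have $|Y^{n,f}_{3j-1}-Y^{n,f}_{3j-3}|\leq\|f\|_\infty(|\xi_j|+|\eta_j|)/\sqrt n$
and $w(ax)\leq(1+a)w(x)$. So replacing $Y^{n,f}_{3j-1}$ by $Y^{n,f}_{3j-3}$ changes
$\cR^n$, uniformly on $[0,T]$, by $O(\beta_nw(n^{-1/2}))$ in $L^1$.
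After this replacement, the value of $f$ in the $j$th term is measurable with
respect to $\cF^n_{3j-3}\vee\sigma(\xi_j+\eta_j)$, which is independent of
$\xi_j-\eta_j$. The terms are then martingale differences with total variance
$O(\beta_n^2/n)$. Hence $\cR^n\to0$ uniformly on compacts in probability.
The asserted convergence follows from (KP) with $\cX^n=\cM^n$,
$\cE^n=(\cB^n,\cR^n)$, $\cZ^n=(\cU^n,\cY^{n,f})$ and $F=(1,f)^\top$.
\end{Ex}

\end{document}
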